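\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hn}{\mathcal{H}^0}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{A Counting Proof of FDR Control for Online Conformal Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening a stream of candidates often requires that a selection, once made, is never withdrawn. The OCS-ARC procedure of Liu, Xi, Vong and Wei meets this requirement and controls the false discovery rate (FDR) at every fixed timestep. The established route to such a guarantee passes through oracle $p$-values, a positive dependence theorem and a super-uniformity lemma. We give a short, self-contained proof that uses none of them. After one conditioning, we pick the outcome in which a given candidate is falsely selected with the largest possible true score. If that outcome has $k$ selections, then every false selection of the candidate occurs among at least $k$ selections, and the probability of such a false selection is at most $k$ times the candidate's share of the FDR level. Dividing by $k$ proves the theorem. One argument covers i.i.d.\ data, exchangeable scores and multivariate responses, and it removes the no-ties assumption from the exchangeable case.
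\end{abstract}

\section{Introduction}

In drug discovery and in hiring, a predictive model is often used to decide which candidates deserve a costly follow-up. \textit{Conformal selection} \citep{jin2023} equips such decisions with an error guarantee. It turns predictions into conformal $p$-values and passes them to the Benjamini--Hochberg (BH) procedure \citep{bh1995}. For candidates that arrive one at a time, \citet{liu2025} use online BH \citep{fischer2024} instead. Their method, \textit{Online Conformal Selection with Accept-to-Reject Changes} (OCS-ARC), never withdraws a selection. Their main theorem states that it controls the FDR at every timestep.

Although the procedure is simple, two of its features complicate the analysis:
\begin{itemize}
\item The hypotheses are random, and all $p$-values share one calibration set. The usual remedy replaces one $p$-value by an unobservable oracle version, proves that the new vector is positively regression dependent (PRDS), and applies a general lemma about PRDS vectors.
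\item The candidates carry unequal weights. With equal weights, PRDS can be avoided by a leave-one-out argument. The identity behind that argument fails with unequal weights (Example~\ref{ex}).
\end{itemize}

In this work, we handle both features by comparing two outputs of the actual algorithm. After a standard conditioning, the selection sets that wrongly contain a given candidate are nested. Only the smallest of them matters, so the FDR bound reduces to the elementary count that shows a single conformal $p$-value to be valid. The whole argument is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it quotes no result from conformal inference or multiple testing. It yields all three FDR theorems of \citet{liu2025}, with randomized $p$-values and arbitrary ties.

\section{Preliminary}

\paragraph{Problem Setup.}
We have calibration data $(X_i,Y_i)$, $i\le n$, and a stream of test points $(X_{n+j},Y_{n+j})$, $j\le T$, whose responses are hidden. Candidate $j$ is \textit{null} if $Y_{n+j}\le c_j$, where $c_j$ is a threshold fixed in advance. Write $[t]=\{1,\dots,t\}$, and let $\Hn_t$ be the set of null candidates in $[t]$. At timestep $t$ a procedure selects a set $\R_t\subseteq[t]$. Given $q\in(0,1)$, the goal is
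\[
\FDR_t=\E\left[\frac{|\R_t\cap\Hn_t|}{|\R_t|}\right]\le q,
\qquad\text{where } 0/0=0.
\]

\paragraph{Conformal Selection.}
Fix a real-valued score function $V$. It is \textit{monotone} if $V(x,y)$ is nondecreasing in $y$. The true scores are $V_i=V(X_i,Y_i)$ for $i\le n+T$, and the observable test scores are $\hat V_{n+j}=V(X_{n+j},c_j)$. Let $U_1,\dots,U_T$ be i.i.d.\ uniform on $[0,1]$ and independent of the data. The conformal $p$-values are
\begin{equation}\label{eq:p}
p_j=\frac{1}{n+1}\left(U_j+\sum_{i=1}^n\Big(\ind\{V_i<\hat V_{n+j}\}+U_j\ind\{V_i=\hat V_{n+j}\}\Big)\right).
\end{equation}

\paragraph{Accept-to-reject changes procedure.}
A procedure has the accept-to-reject changes (ARC) property if $\R_1\subseteq\R_2\subseteq\cdots$. As in online BH, fix weights $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$. OCS-ARC selects
\begin{equation}\label{eq:R}
\R_t=\{j\in[t]:p_j\le q\gamma_jk_t^*\},\qquad
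k_t^*=\max\Big\{k\in\{0,\dots,t\}:\sum_{j=1}^t\ind\{p_j\le q\gamma_jk\}\ge k\Big\}.
\end{equation}
We describe this set through a notion due to \citet{br2008}.

\begin{definition}
A set $S\subseteq[t]$ is \textit{self-consistent} if $p_\ell\le q\gamma_\ell|S|$ for every $\ell\in S$.
\end{definition}

\section{Method}

We show that candidate $j$ contributes at most $q\gamma_j$ to the FDR. The argument has three steps:
\begin{enumerate}
\item \textbf{Conditioning}: Pool the true score of $j$ with the calibration scores, and fix the pool and the other candidates. Every other $p$-value is then a nondecreasing function of the true score of $j$.
\item \textbf{Comparison}: Among the outcomes that select $j$, a larger true score can only shrink the selection set.
\item \textbf{Counting}: Take the largest true score at which $j$ can be falsely selected, and let $k$ be the number of selections there. A false selection of $j$ has probability at most $q\gamma_jk$ and costs at most $1/k$.
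\end{enumerate}

\paragraph{Theoretical guarantee.}
The only property of \eqref{eq:R} that we need is the following known one \citep{fischer2024}. Its proof is included in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
The set $\R_t$ is self-consistent and contains every self-consistent subset of $[t]$. In particular, OCS-ARC has the ARC property.
\end{lemma}

We state the FDR bound under exactly the two conditions that its proof uses.

\begin{theorem}\label{thm}
Fix a timestep $t$. Suppose that, for every $j\in[t]$,
\begin{enumerate}
\item[(i)] $V_{n+j}\le\hat V_{n+j}$ whenever $j$ is null;
\item[(ii)] $V_1,\dots,V_n,V_{n+j}$ are exchangeable given $(\hat V_{n+\ell})_{\ell\in[t]\setminus\{j\}}$.
\end{enumerate}
Then the selection set defined by \eqref{eq:p} and \eqref{eq:R} satisfies $\FDR_t\le q\sum_{j=1}^t\gamma_j\le q$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The next statement, checked in Appendix~\ref{app:cor}, recovers Theorems~6 and~7 of \citet{liu2025}. Their Theorem~7 also assumes that the scores have no ties, which is not needed here.

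\begin{corollary}\label{cor:uni}
Let $V$ be monotone. OCS-ARC satisfies $\FDR_t\le q$ for every $q\in(0,1)$ and $t\le T$ in each of the following cases:
\begin{enumerate}
\item[(a)] the calibration and test data are i.i.d.;
\item[(b)] for every $j\in[T]$, the scores $V_1,\dots,V_n,V_{n+j}$ are exchangeable given $(\hat V_{n+\ell})_{\ell\in[T]\setminus\{j\}}$.
\end{enumerate}
\end{corollary}

\begin{remark}[What is saved]
The shortest proof at this generality that we can assemble from earlier work has four components:
\begin{enumerate}
\item On a false selection of $j$, replacing $p_j$ by the oracle value $p_j^*$, computed from $V_{n+j}$, leaves the selection set unchanged. This is the device of \citet{jin2023}.
\item The oracle value $p_j^*$ is uniform \citep{vovk2005}.
\item The modified vector of $p$-values is PRDS on $p_j^*$. This must be shown with randomization and ties, as in \citet{bates2023} or \citet{deng2026}.
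\item Under PRDS, $\E[\ind\{p_j^*\le f\}/f]\le1$ for every nonnegative, coordinatewise nonincreasing function $f$ of that vector \citep{br2008,ramdas2019}.
\end{enumerate}
The one-line analysis of online BH in \citet[Proposition~3.1]{fischer2024} assumes PRDS and cites the fourth component. Our counting step is essentially the usual proof of the second, carried out at a single level. The other three are replaced by a monotonicity observation, a union of two sets and the choice of a largest score. We never run the procedure on modified $p$-values, condition on the value of a $p$-value, or sum over the possible sizes of $\R_t$. The version of \citet{liu2025} available to us omits its proof appendix, so our comparison is with the route above.
\end{remark}

The leave-one-out proofs for equal weights \citep{jin2023,marandon2024} rest on an identity: when $j$ is falsely selected, the number of selections is a function of the pooled scores and the other candidates. The following example shows that OCS-ARC has no such identity.

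\begin{example}\label{ex}
Let $n=3$, $t=2$, $q=1/2$ and $(\gamma_1,\gamma_2)=(3/4,1/4)$. Suppose that $\{V_1,V_2,V_3,V_4\}=\{0,2,3,4\}$, $\hat V_4=V_4$, $\hat V_5=1$ and $U_1=U_2=0.2$. If $V_4=0$, then $p_1=p_2=0.05$ and $\R_2=\{1,2\}$. If $V_4=2$, then $p_1=p_2=0.3$ and $\R_2=\{1\}$. Candidate~1 is selected both times from the same pool, but the selection sets differ. They are still nested, which is all that our proof needs.
\end{example}

\paragraph{Extension to multivariate conformal selection.}
For vector responses \citep{bai2025}, fix a target region $G$ and points $r_j\in G$. Candidate $j$ is null if $Y_{n+j}\notin G$, and $\hat V_{n+j}=V(X_{n+j},r_j)$. The score is \textit{regionally monotone} if $V(x,y)\le V(x,y')$ whenever $y\notin G$ and $y'\in G$. With these definitions, \eqref{eq:p} and \eqref{eq:R} give the procedure mOCS-ARC, and we recover Theorem~11 of \citet{liu2025}.

\begin{corollary}\label{cor:multi}
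If $V$ is regionally monotone and the calibration and test data are i.i.d., then mOCS-ARC satisfies $\FDR_t\le q$ for every $q\in(0,1)$ and $t\le T$.
\end{corollary}

This is also checked in Appendix~\ref{app:cor}.

\section{Related work}

FDR control under PRDS is due to \citet{by2001}, and \citet{br2008} and \citet{ramdas2019} isolated the inequality behind it. Online BH \citep{fischer2024} is a case of the TOAD procedure of \citet{fisher2022}. For conformal $p$-values, PRDS was proved by \citet{bates2023} for independent data, by \citet{marandon2024} for exchangeable scores without ties, and by \citet{deng2026} for exchangeable scores with ties and randomization; see also \citet[Theorem~10.4]{abb2024}. Our conditioning step, including the monotonicity of the other $p$-values, comes from this line of work. Condition~(i) is the way \citet{jin2023} treat random hypotheses.

The closest direct argument we know of is that of \citet{choi2026}, who uses ranks to analyze equal-weight BH with non-randomized $p$-values, conditionally on the null labels. We claim no priority in that special case. Monotonicity of the rejection count in a conformal rank also appears in \citet{gao2026}. Choosing the last index at which a rejection occurs is a standard way to prove that a rank-based $p$-value is valid; see, for example, \citet{harrison2012}. Our contribution is to apply this choice to the nested outputs of the unmodified weighted procedure, which deals with unequal weights, random hypotheses, ties and randomization in one step.

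\section{Conclusion}

We have given an elementary proof that OCS-ARC controls the FDR at every fixed timestep. Given the pooled scores and the other candidates, one outcome bounds both the probability of a false selection and its cost, and the product of these bounds is the candidate's share of the nominal level. The i.i.d., exchangeable and multivariate guarantees follow together, with no restriction on ties.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lemma}

By \eqref{eq:R}, $|\R_t|\ge k_t^*$, so $\R_t$ is self-consistent. If $S\subseteq[t]$ is self-consistent, then $k=|S|$ qualifies in the maximum in \eqref{eq:R}. Hence $|S|\le k_t^*$, and so $S\subseteq\R_t$. Taking $S=\R_{t-1}$ gives the ARC property. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

Fix $j\in[t]$, write $W=V_{n+j}$ and $\R=\R_t$, and let
\[
F=\{j\in\R,\ W\le\hat V_{n+j}\}.
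\]
By (i), $F$ occurs whenever $j$ is falsely selected. It suffices to prove $\E[\ind_F/|\R|]\le q\gamma_j$ and sum over $j$.

\paragraph{Conditioning.}
Condition throughout on the multiset $B=\{V_1,\dots,V_n,W\}$ and on $(\hat V_{n+\ell},U_\ell)$ for all $\ell\in[t]\setminus\{j\}$. By (ii), $W$ is a uniform draw from the $n+1$ entries of $B$. The variable $U_j$ remains uniform and independent of $W$.

An \textit{outcome} is now a value of $(W,\hat V_{n+j},U_j)$ in $B\times\mathbb{R}\times[0,1]$. It determines $p_1,\dots,p_t$, because the calibration scores are $B$ with one copy of $W$ removed. The summand in \eqref{eq:p} is nonincreasing in $V_i$, so removing a larger score from $B$ removes a term that is no larger. Thus, for $\ell\ne j$, $p_\ell$ is a nondecreasing function of $W$ alone.

\paragraph{Comparison.}
Take two outcomes in $F$, mark the second with primes, and suppose $W\le W'$. Any $\ell\in\R'\setminus\R$ differs from $j$, so $p_\ell\le p'_\ell\le q\gamma_\ell|\R'|$. Therefore $\R\cup\R'$ is self-consistent at the first outcome, and Lemma~\ref{lem} gives
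\begin{equation}\label{eq:nest}
\R'\subseteq\R.
\end{equation}
By symmetry, $\R'=\R$ if $W=W'$.

\paragraph{Counting.}
We may assume that $F$ is nonempty. Since $B$ is finite, we can pick an outcome in $F$ at which $W$ is largest. Let $v$ be this value of $W$, and let $k\ge1$ be the size of the selection set there. By \eqref{eq:nest}, every outcome in $F$ has $|\R|\ge k$, with equality if $W=v$.

Let $B$ have $a$ entries below $v$ and $b\ge1$ entries equal to $v$, and put $x=(n+1)q\gamma_jk$. On $F\cap\{W=v\}$,
\begin{equation}\label{eq:count}
a+bU_j\le(n+1)p_j\le x.
\end{equation}
The right inequality holds because $j\in\R$ and $|\R|=k$. The left one is an equality if $\hat V_{n+j}=v$. Otherwise $\hat V_{n+j}>v$, and then $(n+1)p_j\ge a+(b-1)+U_j\ge a+bU_j$.

At the chosen outcome, \eqref{eq:count} shows that $x\ge a$. Hence
\[
\P(F)\le\P(W<v)+\P\Big(W=v,\ U_j\le\frac{x-a}{b}\Big)
\le\frac{a}{n+1}+\frac{b}{n+1}\cdot\frac{x-a}{b}=q\gamma_jk.
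\]
So $\E[\ind_F/|\R|]\le\P(F)/k\le q\gamma_j$. Averaging over the conditioning completes the proof. \qed

\begin{remark}
The conditioning involves finitely many real random variables, so a regular conditional distribution exists. The chosen outcome need not have positive probability, since \eqref{eq:nest} and \eqref{eq:count} hold pointwise. Nor does it need to be chosen measurably, since the bound $q\gamma_j$ that we average does not depend on it.
\end{remark}

\subsection{Proofs of Corollaries~\ref{cor:uni} and~\ref{cor:multi}}\label{app:cor}

If $j$ is null, monotonicity gives $V(X_{n+j},Y_{n+j})\le V(X_{n+j},c_j)$ in the scalar case, and regional monotonicity gives $V(X_{n+j},Y_{n+j})\le V(X_{n+j},r_j)$ in the multivariate case. This is (i). For i.i.d.\ data, $V_1,\dots,V_n,V_{n+j}$ are i.i.d.\ and independent of the other test points, which gives (ii). In case (b) of Corollary~\ref{cor:uni}, (ii) follows by averaging over the scores $\hat V_{n+\ell}$ with $\ell>t$. Theorem~\ref{thm} therefore applies in every case. \qed

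\end{document}
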